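# EXACT LEAST-SQUARES SOLUTIONS OF INCONSISTENT EQUILIBRIUM AND FIXED POINT PROBLEMS IN NEGATIVELY CURVED HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite family of pseudomonotone equilibrium problems and fixed point problems of generalized demimetric mappings that need not have a common solution. Each problem is assumed to be solvable and to satisfy the usual Lipschitz-type, Δ-semicontinuity or Δ-demiclosedness conditions. We give a Halpern-type extragradient method that, in every complete CAT(κ) space with κ < 0, converges strongly to an exact least-squares solution whenever one exists. No compactness, boundedness or error bound is assumed. In every Hadamard space, the same method converges to the nearest common solution if there is one. We also show that, among symmetric spaces of noncompact type, a deterministic method that accesses the mappings by evaluation and converges to a least-squares solution whenever one exists is possible only in rank one.

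**Keywords.** CAT(κ) space; Extragradient method; Generalized demimetric mapping; Inconsistent problem; Pseudomonotone equilibrium problem.

## 1. Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space, and let $S\subset X$ be nonempty, closed and convex. Given $L:S\times S\to\mathbb R$, the equilibrium problem of Blum and Oettli [4] asks for $p\in S$ with $L(p,q)\ge0$ for all $q\in S$. We write $EP(L)$ for its solution set, and $F(T)$ for the fixed point set of a mapping $T$.

Korpelevich's extragradient method [17] was adapted to pseudomonotone bifunctions in [21]. Khatibzadeh and Mohebbi [15] carried it over to Hadamard spaces and obtained strong convergence by adding a Halpern step. A linesearch version is due to Iusem and Mohebbi [13]. The fixed point problems considered here involve the following class.

**Definition 1.1** ([23]). Let $\theta>0$. A mapping $T:S\to S$ with $F(T)\ne\emptyset$ is *θ-generalized demimetric* if $d^2(p,Tp)\le\theta\langle\overrightarrow{pq},\overrightarrow{pTp}\rangle$ for all $p\in S$ and $q\in F(T)$. Here the bracket is the quasilinearization of [3], so the condition is equivalent to
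$$d^2(Tp,q)\le d^2(p,q)+\Big(1-\frac2\theta\Big)d^2(p,Tp).\tag{1.1}$$

Maluleka, Ugwunnadi, Okeke and Aphane [18, Theorem 3.1] treated one such mapping together with finitely many pseudomonotone bifunctions. Their theorem gives strong convergence to the projection of an anchor $u$ onto the set $\Gamma$ of common solutions, provided that $\Gamma\neq\emptyset$. This hypothesis is hard to verify, and an arbitrarily small change of the data can destroy it. When it fails, their iteration can settle far from all of the solution sets (Example 5.1).

We therefore assume only that the individual solution sets $C_0,\dots,C_N$ are nonempty. Fix weights $\omega_1,\dots,\omega_N>0$ with sum 1, and put
$$\psi(x)=\sum_{i=1}^N\omega_i\,d^2(x,C_i),\qquad \psi^*=\inf_{C_0}\psi,\qquad \Gamma_\omega=\{x\in C_0:\psi(x)=\psi^*\}.\tag{1.2}$$
We call the points of $\Gamma_\omega$ *least-squares solutions*. They solve problem 0 exactly and the others as nearly as possible. The choice $C_0=S$, the fixed point set of the identity, puts all the problems on an equal footing. If $\Gamma=\bigcap_{i=0}^NC_i$ is nonempty, then $\Gamma_\omega=\Gamma$.

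Problems like (1.2) are well studied when the projections onto the sets are available: see [7, 9, 11] for linear spaces and [1, 22] for geodesic spaces. Here the sets are known only through bifunctions and mappings. The closest result of this implicit kind that we know is due to Censor, Mansour and Reem [8]. They find a best approximation pair for two intersections of compact convex sets in Euclidean space, assuming that the pair is unique.

One can also regard (1.2) as a hierarchical problem in the sense of [6, 19, 24]. The strong convergence theorems that we know for such problems need finite dimension, strong convexity or an additional regularity condition. For obstructions over a fixed number of iterations, see [25].

We show that negative curvature makes these extra assumptions unnecessary. Under the conditions of [18] on the bifunctions and mappings, one explicit method has the following properties (Theorem 3.1 and Corollary 3.2).

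- In every Hadamard space, it converges strongly to $P_\Gamma u$ if $\Gamma\ne\emptyset$.
- In every complete CAT(κ) space with $\kappa<0$, it converges strongly to $P_{\Gamma_\omega}u$ if $\Gamma_\omega\neq\emptyset$. This covers every case except that in which $\psi^*=0$ and $\Gamma=\emptyset$.
- If $\Gamma_\omega=\emptyset$, its iterates are unbounded.

The method uses the same subproblems as [18] and does not need to know $\kappa$ or which case occurs. The second property cannot be extended to all Hadamard spaces by any deterministic method that accesses the mappings by evaluation (Theorem 3.4).

The key fact is Lemma 2.6. In negative curvature, if two sequences Δ-converge to distinct points and their mutual distance converges to the distance between those points, then both converge strongly.

Several other ingredients are borrowed. The use of one variable for each set follows the product space approach [11]. Weights that vanish on different scales come from hierarchical optimization [6, 19, 24]. The restart rule is the expanding truncation of stochastic approximation [10]. Theorem 3.4 uses a resisting oracle in the sense of [20].

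## 2. Preliminaries

Standard facts on Hadamard spaces are taken from [2, 5]. We denote by $(1-t)x\oplus ty$ the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. For all points of $X$ and $t\in[0,1]$,
$$d^2((1-t)x\oplus ty,q)\le(1-t)d^2(x,q)+t\,d^2(y,q)-t(1-t)d^2(x,y),\tag{2.1}$$
$$d^2(x,b)+d^2(y,a)-d^2(x,a)-d^2(y,b)\le2\,d(x,y)\,d(a,b).\tag{2.2}$$
Inequality (2.2) is the Cauchy–Schwarz inequality of [3]. A finite combination $\bigoplus_i\omega_ix_i$ is formed by repeating the two-point operation, as in [18]. By (2.1) and induction,
$$d^2\Big(\bigoplus_i\omega_ix_i,\,q\Big)\le\sum_i\omega_i\,d^2(x_i,q).\tag{2.3}$$

**Lemma 2.1** ([2]). *Let $K\subset X$ be nonempty, closed and convex, and let $h:K\to\mathbb R$ be convex and lower semicontinuous. Let $x_1,\dots,x_m\in X$ carry positive weights $\nu_i$ with sum 1. Then $H=h+\sum_i\nu_id^2(x_i,\cdot)$ has a unique minimizer $x^*$ on $K$, and $H(q)\ge H(x^*)+d^2(x^*,q)$ for all $q\in K$.*

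In particular, the metric projection $P_K$ satisfies
$$d^2(x,q)\ge d^2(x,P_Kx)+d^2(P_Kx,q),\qquad q\in K.\tag{2.4}$$
Moreover, $P_K$ is nonexpansive and $d(\cdot,K)$ is convex.

A bounded sequence *Δ-converges* to $a$ if $a$ is the asymptotic center of each of its subsequences. Changing the terms by distances that tend to zero does not affect Δ-convergence. If $S$ is locally compact, then Δ-convergence in $S$ is strong convergence. A mapping $T$ is *Δ-demiclosed at 0* if $Ta=a$ whenever $x_n$ Δ-converges to $a$ and $d(x_n,Tx_n)\to0$.

**Lemma 2.2** ([14, 16]). *Every bounded sequence in $S$ has a subsequence that Δ-converges to a point of $S$. If $x_n$ Δ-converges to $a$, then, for every $b\in X$,*
$$\liminf_{n\to\infty}\big[d^2(x_n,b)-d^2(x_n,a)\big]\ge d^2(a,b).\tag{2.5}$$

As in [15, 18], the bifunctions satisfy the following conditions.

- **(A1)** $L(p,\cdot)$ is convex and lower semicontinuous for every $p\in S$.
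- **(A2)** $L(p,q)\ge0$ implies $L(q,p)\le0$.
- **(A3)** There are $t_1,t_2>0$ such that $L(p,q)+L(q,z)\ge L(p,z)-t_1d^2(p,q)-t_2d^2(q,z)$ for all $p,q,z\in S$.
- **(A4)** $L(\cdot,q)$ is Δ-upper semicontinuous for every $q\in S$.

To each problem we attach a step $y\mapsto z=R_k(y)$ and a gain $g_k(y)\ge0$.

For $C=EP(L)$, let $0<\underline\lambda\le\lambda_k\le\overline\lambda<1/(2\max\{t_1,t_2\})$, and put
$$\begin{cases}
w=\arg\min\{L(y,v)+\frac1{2\lambda_k}d^2(y,v):v\in S\},\\
z=\arg\min\{L(w,v)+\frac1{2\lambda_k}d^2(y,v):v\in S\},\\
g_k(y)=(1-2\lambda_kt_1)d^2(y,w)+(1-2\lambda_kt_2)d^2(w,z).
\end{cases}\tag{2.6}$$

For $C=F(T)$, with $T$ θ-generalized demimetric and Δ-demiclosed at 0, let $\sigma\in(0,1]$ satisfy $\sigma\theta<2$, and put
$$z=(1-\sigma)y\oplus\sigma Ty,\qquad g_k(y)=\sigma\Big(\frac2\theta-\sigma\Big)d^2(y,Ty).\tag{2.7}$$

The next lemma is essentially contained in [15, 18]. We include a short proof.

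**Lemma 2.3.** *In either case, suppose that $C\ne\emptyset$. Then:*

(i) *$d^2(R_k(y),q)\le d^2(y,q)-g_k(y)$ for all $y\in S$ and $q\in C$.*

(ii) *If $\{y_n\}$ is bounded and $g_{k_n}(y_n)\to0$ for some indices $k_n$, then $d(y_n,R_{k_n}(y_n))\to0$, and the Δ-limit of any Δ-convergent subsequence of $\{y_n\}$ lies in $C$.*

(iii) *$C$ is closed and convex.*

*Proof.* For (2.7), part (i) follows from (1.1) and (2.1), and part (ii) from Δ-demiclosedness.

For (2.6), Lemma 2.1 applied to the first subproblem, with test point $z$, gives
$$d^2(y,w)+d^2(w,z)\le2\lambda_k[L(y,z)-L(y,w)]+d^2(y,z).$$
By (A3), it follows that $g_k(y)\le2\lambda_kL(w,z)+d^2(y,z)$. Lemma 2.1 applied to the second subproblem now yields
$$g_k(y)+d^2(z,q)-d^2(y,q)\le2\lambda_kL(w,q),\qquad q\in S.\tag{2.8}$$
If $q\in C$, the right side is nonpositive by (A2), which proves (i). In (ii), we have $d(y_n,w_n)\to0$ and $d(w_n,z_n)\to0$. Hence (2.8) gives $\liminf_nL(w_n,q)\ge0$ for every $q\in S$, and (A4) shows that the Δ-limit lies in $C$.

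By (i) and (ii), $C=\{y:g_k(y)=0\}$, and this set is closed. Let $q,q'\in C$ and $y\in[q,q']$. If $g_k(y)>0$, then (i) gives
$$d(q,z)+d(z,q')<d(q,y)+d(y,q')=d(q,q'),$$
which is impossible. So $C$ is convex. □

We now isolate the geometric property that we need.

**Definition 2.4.** The set $S$ has *property (NF)* if the following holds. Whenever $a,b\in S$ are distinct, $m$ is their midpoint, and $\{x_n\}\subset S$ is bounded with
$$d^2(x_n,b)-d^2(x_n,a)\to d^2(a,b),\qquad d^2(x_n,m)-d^2(x_n,a)\to\tfrac14d^2(a,b),\tag{2.9}$$
we have $x_n\to a$.

Thus (NF) excludes right triangles on a fixed base that become flat in the limit.

**Lemma 2.5.** *Property (NF) holds in each of the following cases.*

(a) *Every closed ball of $S$ is CAT(κ) for some $\kappa<0$, which may depend on the ball.*

(b) *$S$ is locally compact and contains no isometric copy of a nondegenerate solid Euclidean triangle.*

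*Proof.* Assume (2.9), and suppose that $d(x_n,a)\to A>0$ along a subsequence.

(a) All the points lie in one ball, and after rescaling we may take $\kappa=-1$. Put $h=d(a,b)/2$ and $M=(A^2+h^2)^{1/2}$. Comparison with the hyperbolic plane gives
$$2\cosh h\,\cosh d(x_n,m)\le\cosh d(x_n,a)+\cosh d(x_n,b).$$
In the limit,
$$\cosh(M+h)+\cosh(M-h)\le\cosh\sqrt{A^2+4h^2}+\cosh A.\tag{2.10}$$
The pairs $((M+h)^2,(M-h)^2)$ and $(A^2+4h^2,A^2)$ have the same sum. Also $(M+h)^2>A^2+4h^2$, because $M>h$. The function $t\mapsto\cosh\sqrt t$ is strictly convex on $[0,\infty)$, so the left side of (2.10) is strictly larger than the right side. This is a contradiction.

(b) Closed bounded subsets of $S$ are compact, so we may assume that $x_n\to x\neq a$. Let $\gamma$ parametrize $[a,b]$ by arc length. By (2.1), the function $t\mapsto d^2(x,\gamma(t))-t^2$ is convex. By (2.9), it takes the same value at both endpoints and at the midpoint, so it is constant. The first variation formula [5, II.3.6] shows that the angle at $a$ between $[a,x]$ and $[a,b]$ is $\pi/2$. This equals the Euclidean comparison angle. By the flat triangle lemma [5, II.2.9], the convex hull of $a,b,x$ is a Euclidean triangle, a contradiction. □

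**Lemma 2.6.** *Let $\{x_n\},\{y_n\}\subset S$ Δ-converge to $a$ and $b$, respectively. Then $\liminf_nd(x_n,y_n)\ge d(a,b)$. If $S$ has (NF), $a\ne b$ and $d(x_n,y_n)\to d(a,b)$, then $x_n\to a$ and $y_n\to b$.*

*Proof.* We may assume that $\ell=d(a,b)>0$. By (2.2),
$$\big[d^2(x_n,b)-d^2(x_n,a)\big]+\big[d^2(y_n,a)-d^2(y_n,b)\big]\le2\ell\,d(x_n,y_n).$$
By (2.5), each bracket has lower limit at least $\ell^2$. This proves the first assertion.

If $d(x_n,y_n)\to\ell$, then both brackets tend to $\ell^2$. For the midpoint $m$ of $[a,b]$, (2.1) gives
$$d^2(x_n,m)-d^2(x_n,a)\le\tfrac12\big[d^2(x_n,b)-d^2(x_n,a)\big]-\tfrac14\ell^2\longrightarrow\tfrac14\ell^2.$$
By (2.5), the left side has lower limit at least $\ell^2/4$. Thus (2.9) holds and $x_n\to a$. By symmetry, $y_n\to b$. □

The second assertion fails in $\ell_2$, as the sequences $a+e_n$ and $b+e_n$ show.

**Lemma 2.7.** *Let $C_0,\dots,C_N\subset S$ be nonempty, closed and convex, and suppose that $\psi^*>0$.*

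(i) *If $S$ has (NF), then $\Gamma_\omega$ has at most one point.*

(ii) *If $S$ is CAT(κ) with $\kappa<0$, then $\Gamma_\omega$ has exactly one point.*

*Proof.* (i) Suppose that $c,c'\in\Gamma_\omega$ and $e=d(c,c')>0$. For $1\le i\le N$, put $c_i=P_{C_i}c$, $c_i'=P_{C_i}c'$ and $e_i=d(c_i,c_i')\le e$.

The function $\sum_i\omega_id^2(\cdot,c_i)$ majorizes $\psi$ and agrees with it at $c$. Hence $c$ minimizes this function on $C_0$. Lemma 2.1, and the same argument for $c'$, give
$$\sum_i\omega_id^2(c',c_i)\ge\psi^*+e^2,\qquad\sum_i\omega_id^2(c,c_i')\ge\psi^*+e^2.$$
On the other hand, by (2.2),
$$d^2(c,c_i')+d^2(c',c_i)\le d^2(c,c_i)+d^2(c',c_i')+2ee_i.\tag{2.11}$$
Summing with the weights $\omega_i$ gives $e\le\sum_i\omega_ie_i$. So $e_i=e$ for every $i$.

By (2.4), $d^2(c,c_i')\ge d^2(c,c_i)+e^2$ and $d^2(c',c_i)\ge d^2(c',c_i')+e^2$. By (2.11), both are equalities. Let $m_i\in C_i$ be the midpoint of $[c_i,c_i']$. Then (2.4) and (2.1) give $d^2(c,m_i)=d^2(c,c_i)+e^2/4$. Property (NF), applied to the base $[c_i,c_i']$ and the constant sequence $c$, yields $c=c_i$. This holds for every $i$, so $\psi^*=0$, a contradiction.

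(ii) We may take $\kappa=-1$. We first recall a standard estimate: if $y\in[v,a]$ and $s=d(y,a)\ge B\ge d(a,a')$, then
$$d(y,[v,a'])\le e^{-s}\sinh B.\tag{2.12}$$
To see this, assume that $t=d(v,y)>0$. In the hyperbolic comparison triangle, the angle $\vartheta$ at $\bar v$ is less than $\pi/2$, because $d(a,a')<d(v,a)$. Since $t\le d(v,a')$, the perpendicular from $\bar y$ meets the side $[\bar v,\bar a']$. Its length $r$ satisfies $\sinh r=\sinh t\,\sin\vartheta$, while $\sinh(t+s)\sin\vartheta\le\sinh B$. As $\sinh t\le e^{-s}\sinh(t+s)$, estimate (2.12) follows.

Let $K=\{x\in C_0:\psi(x)\le\psi^*+1\}$. There is $B$ such that $d(x,C_i)\le B$ for all $x\in K$ and all $i$. Suppose that $x,x'\in K$ are at a large distance $2s$, and let $m$ be their midpoint. By (2.12), there is $m'\in[x,P_{C_i}x']$ with $d(m,m')\le e^{-s}\sinh B\le1$. Then $d(m',x)\ge s-1$, and a second application of (2.12) gives
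$$d\big(m',[P_{C_i}x',P_{C_i}x]\big)\le e^{1-s}\sinh B.$$
Hence $\psi(m)\le4e^{2-2s}\sinh^2B$. Since $m\in C_0$ and $\psi^*>0$, this bounds $s$.

Thus $K$ is bounded, closed and convex, and the continuous convex function $\psi$ attains its minimum on $K$ [2]. Uniqueness follows from (i) and Lemma 2.5. □

## 3. Main Results

Each problem has its own variable, and the variables are pulled weakly towards one another. The anchor acts more weakly still.

**Theorem 3.1.** *Let $S$ be a nonempty, closed and convex subset of a Hadamard space $X$. For $i=0,\dots,N$, let $C_i$ be a nonempty set of one of the following two kinds:*

- *$C_i=EP(L_i)$, where $L_i:S\times S\to\mathbb R$ satisfies (A1)–(A4);*
- *$C_i=F(T_i)$, where $T_i:S\to S$ is $\theta_i$-generalized demimetric, $\theta_i>0$, and Δ-demiclosed at 0.*

*Let $R_{ki}$ be the corresponding step (2.6) or (2.7). Choose $u,y_{10},\dots,y_{1N}\in S$ and $\rho_1>0$. For $k\ge1$, compute*
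$$\begin{cases}
z_{ki}=R_{ki}(y_{ki}),& i=0,\dots,N,\\
y'_{ki}=(1-\alpha_k)z_{ki}\oplus\alpha_kz_{k0},& i=1,\dots,N,\\
q_k=\bigoplus_{i=1}^N\omega_i\big[(1-\alpha_k)z_{k0}\oplus\alpha_kz_{ki}\big],\\
y'_{k0}=\beta_ku\oplus(1-\beta_k)q_k.
\end{cases}\tag{3.1}$$
*If $d(u,y'_{k0})\le\rho_k$, set $y_{k+1,i}=y'_{ki}$ for all $i$ and $\rho_{k+1}=\rho_k$. Otherwise restart: set $y_{k+1,i}=u$ for all $i$ and $\rho_{k+1}=2\rho_k$. Put $p_k=y_{k0}$. Assume that:*

**(C1)** *$\alpha_k,\beta_k\in(0,\frac12]$, $\alpha_k\to0$, $\beta_k/\alpha_k\to0$ and $\sum_k\beta_k=\infty$;*

**(C2)** *$0<\underline\lambda\le\lambda_k\le\overline\lambda<1/(2t)$, where $t$ is the largest Lipschitz-type constant of the bifunctions;*

**(C3)** *the relaxation parameter of each $T_i$ satisfies $\sigma_i\in(0,1]$ and $\sigma_i\theta_i<2$.*

*Then the following statements hold.*

**(i)** *Suppose that at least one of these conditions is satisfied:*

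- *(a) $\Gamma\neq\emptyset$;*
- *(b) $S$ has property (NF) and $\Gamma_\omega\ne\emptyset$;*
- *(c) $S$ is locally compact and $\Gamma_\omega$ is a singleton.*

*Then there are only finitely many restarts, $\{p_k\}$ converges strongly to $p^*=P_{\Gamma_\omega}u$, and $\{y_{ki}\}$ converges strongly to $P_{C_i}p^*$ for every $i$.*

**(ii)** *If $\Gamma_\omega=\emptyset$, then $\{p_k\}$ is unbounded.*

*Proof.* By Lemma 2.3, the sets $C_i$ are closed and convex, and hence so is $\Gamma_\omega$.

Call $y=(y_0,\dots,y_N)\in S^{N+1}$ a *state*. Given a state $y$ and an index $k$, let $z_i$, $q$ and $y'$ be defined by (3.1). With $g_{ki}$ the gain of $R_{ki}$, put
$$G=g_{k0}(y_0)+\sum_{i=1}^N\omega_ig_{ki}(y_i),\qquad E=\sum_{i=1}^N\omega_id^2(z_0,z_i).$$
For $c=(c_0,\dots,c_N)\in C_0\times\dots\times C_N$, put
$$V(y)=d^2(y_0,c_0)+\sum_{i=1}^N\omega_id^2(y_i,c_i),\qquad\Lambda=\sum_{i=1}^N\omega_id^2(c_0,c_i).$$
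By Lemma 2.3(i), if $y$ ranges over a bounded set, then $z_i$, $q$ and $y'$ stay in a bounded set, uniformly in $k$.

**Step 1. The basic estimate.** We claim that
$$\begin{aligned}V(y')\le V(y)-G&+\alpha_k\big[\Lambda-(1-2\alpha_k)E\big]\\&+\beta_k\big[d^2(u,c_0)-d^2(q,c_0)-(1-\beta_k)d^2(u,q)\big].\end{aligned}\tag{3.2}$$
Write $\alpha=\alpha_k$. By (2.1) and (2.3),
$$\begin{aligned}d^2(q,c_0)+\sum_{i=1}^N\omega_id^2(y_i',c_i)\le{}&(1-\alpha)V(z)-2\alpha(1-\alpha)E\\&+\alpha\sum_{i=1}^N\omega_i\big[d^2(z_i,c_0)+d^2(z_0,c_i)\big].\end{aligned}$$
By (2.2) and the inequality $2st\le s^2+t^2$,
$$d^2(z_i,c_0)+d^2(z_0,c_i)\le d^2(z_0,c_0)+d^2(z_i,c_i)+d^2(z_0,z_i)+d^2(c_0,c_i).$$
So the right side of the preceding estimate is at most $V(z)+\alpha[\Lambda-(1-2\alpha)E]$. Lemma 2.3(i) gives $V(z)\le V(y)-G$. Applying (2.1) to $y_0'$ proves (3.2).

In particular,
$$V(y')\le V(y)+\eta_k,\qquad\text{where }\eta_k=\alpha_k\Lambda+\beta_kd^2(u,c_0)\to0.\tag{3.3}$$

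**Step 2. Cluster points.** Consider a bounded sequence of states $y^n$ and indices $k_n$ such that $G_n\to0$ and $\limsup_nE_n\le\psi^*$. We claim that $d(y_i^n,z_i^n)\to0$ for every $i$, and that there are a subsequence and a point $\bar p\in\Gamma_\omega$ such that
$$z_i^n\ \text{Δ-converges to}\ P_{C_i}\bar p,\qquad d(z_0^n,z_i^n)\to d(\bar p,C_i),\qquad i=0,\dots,N.\tag{3.4}$$

The first claim follows from Lemma 2.3(ii). By that lemma and Lemma 2.2, we may pass to a subsequence along which $z_i^n$ Δ-converges to some $\bar z_i\in C_i$ and $d(z_0^n,z_i^n)$ tends to some $\ell_i$. Lemma 2.6 gives $\ell_i\ge d(\bar z_0,\bar z_i)$. Hence
$$\psi^*\le\psi(\bar z_0)\le\sum_{i=1}^N\omega_id^2(\bar z_0,\bar z_i)\le\sum_{i=1}^N\omega_i\ell_i^2\le\psi^*.$$
Equality holds throughout. Since all the weights are positive, (3.4) holds with $\bar p=\bar z_0$.

**Step 3. Uniform descent.** Assume (a), (b) or (c), and take $c_i=P_{C_i}p^*$. Then $c_0=p^*$ and $\Lambda=\psi^*$. We claim that, for all $0<\varepsilon<M$, there are $\delta>0$ and $k_0$ such that every state $y$ satisfies
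$$k\ge k_0,\quad\varepsilon\le V(y)\le M\quad\Longrightarrow\quad V(y')\le V(y)-\delta\beta_k.\tag{3.5}$$

Suppose not. Then there are indices $k_n\ge n$ and states $y^n$ with $\varepsilon\le V(y^n)\le M$ for which (3.5) fails with $\delta=1/n$. Write $\alpha=\alpha_{k_n}$ and $\beta=\beta_{k_n}$. By (3.2),
$$G_n+\alpha\big[(1-2\alpha)E_n-\psi^*\big]+\beta\big[d^2(q^n,p^*)+(1-\beta)d^2(u,q^n)-d^2(u,p^*)\big]<\frac\beta n.\tag{3.6}$$
It follows that $G_n\to0$. Dividing by $\alpha$ and using $\beta/\alpha\to0$, we also get $\limsup_nE_n\le\psi^*$. So we may assume (3.4). We distinguish two cases.

*Case 1: $\Gamma\ne\emptyset$.* Here $\psi^*=0$, $\bar p\in\Gamma$, and $d(z_0^n,z_i^n)\to0$ for every $i$. By (2.3), $d(q^n,z_0^n)\to0$, so $q^n$ Δ-converges to $\bar p$. Hence, by (2.5),
$$\liminf_nd(u,q^n)\ge d(u,\bar p)\ge d(u,p^*).$$
The first two terms of (3.6) are nonnegative. Dropping them and dividing by $\beta$ gives
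$$\limsup_n\big[d^2(q^n,p^*)+d^2(u,q^n)\big]\le d^2(u,p^*).$$
Therefore $q^n\to p^*$, and $z_i^n\to p^*=c_i$ for every $i$.

*Case 2: $\Gamma=\emptyset$.* Since $\psi^*$ is attained, it is positive. By Lemma 2.7(i) under (b), and by assumption under (c), $\Gamma_\omega=\{p^*\}$. So $\bar p=p^*$, and $z_i^n$ Δ-converges to $c_i$.

Under (c), this convergence is strong. Under (b), apply Lemma 2.6 to $\{z_0^n\}$ and $\{z_i^n\}$ for each $i$ with $c_i\ne c_0$. There is at least one such $i$. By (3.4), we obtain $z_0^n\to c_0$ and $z_i^n\to c_i$ for these indices. For the remaining indices, $d(z_0^n,z_i^n)\to0$, so again $z_i^n\to c_i$.

In both cases $y_i^n\to c_i$ for every $i$. This contradicts $V(y^n)\ge\varepsilon$ and proves (3.5).

**Step 4. Proof of (i).** Put $M=V(u,\dots,u)+2$. By (3.3), and by (3.5) with $\varepsilon=1$, there is $k_1$ such that $V(y)\le M$ implies $V(y')\le M$ for all $k\ge k_1$.

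Suppose that there are infinitely many restarts. Then one of them occurs after time $k_1$ and leaves a radius larger than $d(u,p^*)+\sqrt M$. From then on, induction gives $V(y')\le M$ at every iteration. Hence $d(u,y_0')\le d(u,p^*)+\sqrt M$, and no further restart occurs. This is a contradiction.

So there are finitely many restarts, and $\{p_k\}$ is bounded. Then $\{z_{k0}\}$ is bounded as well. For $i\ge1$,
$$d(y_{k+1,i},c_i)\le\max\{d(y_{ki},c_i),\,d(z_{k0},c_i),\,d(u,c_i)\}.\tag{3.7}$$
Hence the values $V_k=V(y_{k0},\dots,y_{kN})$ are bounded.

Fix $\varepsilon>0$. By (3.5) and $\sum_k\beta_k=\infty$, we have $V_k<\varepsilon$ infinitely often. For large $k$, (3.3) and (3.5) show that $V_k\le2\varepsilon$ implies $V_{k+1}\le2\varepsilon$. Thus $\limsup_kV_k\le2\varepsilon$. So $V_k\to0$, which proves (i).

**Step 5. Proof of (ii).** Suppose that $\{p_k\}$ is bounded. By (3.7), which holds for any $c_i\in C_i$, the states are bounded. Hence $\{y'_{k0}\}$ is bounded and there are finitely many restarts.

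Let $c_0\in C_0$ be arbitrary and put $c_i=P_{C_i}c_0$. For large $k$, (3.2) and (C1) give
$$V_{k+1}\le V_k-\alpha_k\Big[\frac{G_k}{\alpha_k}+E_k-\psi(c_0)+o(1)\Big].$$
Since $V_k\ge0$ and $\sum_k\alpha_k=\infty$, it follows that $\liminf_k(G_k/\alpha_k+E_k)\le\psi(c_0)$. The left side does not depend on $c_0$, so it is at most $\psi^*$. Step 2 now applies along a subsequence and shows that $\Gamma_\omega\ne\emptyset$. □

Theorem 3.1 and Lemmas 2.5 and 2.7 give the following result.

**Corollary 3.2.** *In Theorem 3.1, let $X$ be a complete CAT(κ) space with $\kappa<0$. Then exactly one of the following occurs.*

1. *$\Gamma\ne\emptyset$, and $p_k\to P_\Gamma u$.*
2. *$\psi^*>0$, there is a unique least-squares solution $p^*$, and $p_k\to p^*$.*
3. *$\psi^*=0$ and $\Gamma=\emptyset$. There is no least-squares solution, and $\{p_k\}$ is unbounded.*

**Remark 3.3.** Take $C_0=F(T)$ and $C_i=EP(L_i)$ for $i\ge1$. Then (i)(a) is the conclusion of [18, Theorem 3.1], obtained by a different iteration. Conditions (C2) and (C3) make explicit the step restrictions that are also needed in [18], where the role of $\sigma_0$ is played by the product of two relaxation parameters. Condition (C1) holds for $\alpha_k=(k+3)^{-1/2}$ and $\beta_k=(k+3)^{-1}$.

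Part (i)(c) is in the spirit of the finite-dimensional results in [8, 24]. The main new assertion is (i)(b). It applies to complete $\mathbb R$-trees, to infinite-dimensional hyperbolic spaces, and to all finite-dimensional Hadamard manifolds of negative sectional curvature.

We next show that some restriction on the geometry is unavoidable. A *deterministic method* produces an infinite sequence of output points. It may use $S$, $u$, the bifunctions and all constants without restriction. It has access to a mapping $T$ only through values at adaptively chosen points, finitely many of them before each output.

**Theorem 3.4.** *Let $D$ be a closed unit disc, with center $o$, in the Euclidean plane or in a hyperbolic plane of constant curvature. Let $S=[0,1]\times D$ carry the Riemannian product metric. Let $N=1$ and $C_1=EP(L)$, where*
$$L(x,y)=d(y_2,o)-d(x_2,o).$$
*For every deterministic method there is a nonexpansive, 1-generalized demimetric mapping $T:S\to S$ such that, with $C_0=F(T)$, the outputs do not converge to a point of $\Gamma_\omega$.*

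Here $S$ is compact, so $\Gamma_\omega\neq\emptyset$. The bifunction $L$ satisfies (A1)–(A4), and $T$ is Δ-demiclosed at 0.

*Proof.* We have $C_1=[0,1]\times\{o\}$ and $\psi(x)=d^2(x_2,o)$.

*The sets.* Choose a continuous injection $c\mapsto\xi_c$ from the Cantor space $\{0,1\}^{\mathbb N}$ into the boundary circle of $D$. Let $\gamma_c:[0,1]\to D$ be the geodesic from $o$ to $\xi_c$. Put $a_j=1-2^{-j-1}$ for $j\ge0$. For even $j$, define
$$Z_{j,c}=\{(s,\gamma_c(t)):0\le s\le1,\ (1-s)a_j+sa_{j+1}\le t\le1\}.$$
For odd $j$, interchange $a_j$ and $a_{j+1}$ in this formula.

These sets are trapezoids in flat squares, so they are compact and convex. They decrease, as $j$ increases, to $Z_{\infty,c}=[0,1]\times\{\xi_c\}$. For fixed $j$, they are pairwise disjoint as $c$ varies. For finite $j$, the function $\psi$ has a unique minimizer on $Z_{j,c}$, and its first coordinate is $j\bmod2$.

*The mappings.* Let $c|n$ be obtained from $c$ by replacing all digits after the $n$th by zero. Put $\delta_n=\sup_cd(\xi_c,\xi_{c|n})$, so that $\delta_n\to0$. The Hausdorff distance between $Z_{i,c}$ and $Z_{i,c|n}$ is at most $\delta_n$.

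We shall choose numbers $1=\varepsilon_0>\varepsilon_1>\dots>0$ below. For $0\le j\le\infty$, define
$$f_{j,c}(x)=\sup\Big\{\frac{\varepsilon_i2^{-n}}5\big(d(x,Z_{i,c|n})-\delta_n\big)_+^2:\ 0\le i<j+1,\ n\ge1\Big\}.$$
Since $\operatorname{diam}^2S=5$, the term with indices $i,n$ is at most $\varepsilon_i2^{-n}$. The function $f_{j,c}$ is convex and Lipschitz. It vanishes exactly on $Z_{j,c}$, and $f_{j,c}\le d^2(\cdot,Z_{j,c})$.

Let $T_{j,c}x$ be the minimizer of $f_{j,c}+\frac12d^2(x,\cdot)$ on $S$. This proximal mapping is nonexpansive [2]. By Lemma 2.1, its fixed point set is $Z_{j,c}$, and it satisfies (1.1) with $\theta=1$.

We use two facts about such functions $f,\tilde f$ and their mappings $T,\tilde T$.

**(F1)** *If $f(x)>0$, then $f(Tx)>0$.* Otherwise $y=Tx$ is a zero of $f$ and $y\neq x$. At the point $\frac23y\oplus\frac13x$, the function minimized by $y$ is then at most $(\frac19+\frac29)d^2(x,y)$. This is less than its value $\frac12d^2(x,y)$ at $y$, a contradiction.

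**(F2)** *If $\max\{f,\varepsilon\}=\max\{\tilde f,\varepsilon\}$ and $f(Tx)>\varepsilon$, then $\tilde Tx=Tx$.* Indeed, $f=\tilde f$ near $Tx$, and a local minimizer of a convex function is a global one.

If $c$ and $c'$ have the same first $m$ digits, then the bound on the terms shows that the first hypothesis of (F2) holds for
$$(f_{j,c},f_{j,c'})\ \text{ when }\varepsilon\ge2^{-m},\qquad(f_{j,c},f_{\infty,c'})\ \text{ when }\varepsilon\ge\max\{2^{-m},\varepsilon_{j+1}\}.\tag{3.8}$$

*Exceptional parameters.* Fix a method, a finite $j$ and $\varepsilon_0,\dots,\varepsilon_j$. Call $c$ *exceptional* if the method, run on $T_{j,c}$, evaluates this mapping at a point of $Z_{j,c}$.

Suppose that this first happens at the $k$th evaluation. By (F1), (F2) and (3.8), there is $m$ such that every $c'$ with the same first $m$ digits as $c$ leads to the same first $k$ evaluation points. The $k$th point lies in $Z_{j,c'}$ only for $c'=c$. Thus $c$ is determined by the triple $(k,m,c|m)$. So only countably many parameters are exceptional.

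*Diagonalization.* Suppose that the method converges to a least-squares solution for every admissible $T$. Let $U_0$ be the whole Cantor space and let $n_{-1}=0$.

Given $\varepsilon_0,\dots,\varepsilon_j$ and a cylinder $U_j$, choose a nonexceptional $c^j\in U_j$. Choose $n_j>n_{j-1}$ such that the $n_j$th output for $T_{j,c^j}$ has first coordinate within $1/4$ of $j\bmod2$. By (F1), there is $\varepsilon>0$ such that $f_{j,c^j}(T_{j,c^j}x)>\varepsilon$ at each of the finitely many points $x$ evaluated before this output.

Choose $0<\varepsilon_{j+1}<\min\{\varepsilon,\varepsilon_j\}$. Let $U_{j+1}$ be the cylinder that fixes the first $m$ digits of $c^j$, where $m$ is so large that $U_{j+1}\subset U_j$ and $2^{-m}<\varepsilon$.

By compactness, there is $c\in\bigcap_jU_j$. By (F2) and (3.8), the runs on $T_{\infty,c}$ and $T_{j,c^j}$ agree up to the $n_j$th output, for every $j$. So the first coordinates of the outputs for $T_{\infty,c}$ are infinitely often at most $1/4$ and infinitely often at least $3/4$. These outputs do not converge, a contradiction. □

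## 4. Applications

We first determine the symmetric spaces of noncompact type in which the assumption of a common solution can be removed.

**Theorem 4.1.** *Let $X$ be a Riemannian symmetric space of noncompact type. The following are equivalent.*

(i) *Some deterministic method converges to a point of $\Gamma_\omega$ for all $S\subset X$ and all problems as in Theorem 3.1 with $\Gamma_\omega\neq\emptyset$.*

(ii) *$X$ has rank one.*

*Proof.* A space of rank one is CAT(κ) for some $\kappa<0$, so Corollary 3.2 applies.

Suppose that the rank is at least two. The $\mathfrak{sl}_2(\mathbb R)$-subalgebra attached to a restricted root gives a totally geodesic hyperbolic plane. A nonzero element of the kernel of that root commutes with this subalgebra. Together they give a complete totally geodesic submanifold isometric to $\mathbb R\times\mathbb H^2$, with $\mathbb H^2$ suitably scaled; see [12]. This submanifold contains a set $S$ as in Theorem 3.4, so (i) fails. □

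Theorem 3.4 likewise rules out such a method in every Hilbert space of dimension at least three.

Our second application is a counterpart in negative curvature of the result of [8], with no assumption of compactness or uniqueness.

**Theorem 4.2.** *Let $X$ be a complete CAT(κ) space with $\kappa<0$. Let $A=\bigcap_{l=1}^mA_l$ and $B=\bigcap_{l=1}^nB_l$ be nonempty intersections of closed convex sets, with $\operatorname{dist}(A,B)>0$. Apply the method of Theorem 3.1, under (C1), with $S=X$, $N=1$, $\sigma_0=\sigma_1=1$ and*
$$T_0=\bigoplus_{l=1}^m\frac1mP_{A_l},\qquad T_1=\bigoplus_{l=1}^n\frac1nP_{B_l}.$$
*Then there is a unique pair $(a,b)\in A\times B$ with $d(a,b)=\operatorname{dist}(A,B)$, and $(p_k,y_{k1})$ converges strongly to $(a,b)$.*

*Proof.* For $q\in A$, (2.3) and (2.4) give
$$d^2(T_0x,q)\le d^2(x,q)-\frac1m\sum_{l=1}^md^2(x,A_l)\le d^2(x,q)-d^2(x,T_0x).$$
Hence $F(T_0)=A$, and $T_0$ is 1-generalized demimetric. It is nonexpansive by convexity of the metric, and therefore Δ-demiclosed at 0 [16]. The same argument applies to $T_1$.

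Here $\psi^*=\operatorname{dist}^2(A,B)>0$, and the best approximation pairs are exactly the pairs $(a,P_Ba)$ with $a\in\Gamma_\omega$. The result follows from Lemma 2.7(ii) and Theorem 3.1. □

## 5. Example

The following example can be computed exactly. It shows that the iteration of [18] does not in general find even an approximate least-squares solution.

**Example 5.1.** Let $S=X=\mathbb C$ with the Euclidean metric. Fix $\lambda\in(0,1)$, and let $s\in(0,1)$ be the product of the two relaxation parameters in [18, (3.1)]. Define
$$L(x,y)=\operatorname{Re}\big(\overline{\mathrm ix}\,(y-x)\big),\qquad Tx=x-\frac{\lambda^2-\mathrm i\lambda}{s}(x-1).$$
The bifunction $L$ is monotone and satisfies (A1)–(A4) with $t_1=t_2=\frac12$, and $EP(L)=\{0\}$. The mapping $T$ is continuous, $F(T)=\{1\}$, and $T$ is θ-generalized demimetric with $\theta=(1+\lambda^2)/s$. In particular, $s\theta<2$.

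With step size $\lambda$, the extragradient step is multiplication by $\zeta=1-\lambda^2-\mathrm i\lambda$. The relaxed fixed point step is $z\mapsto1+\bar\zeta(z-1)$. Their composition is the map
$$x\mapsto\hat x+|\zeta|^2(x-\hat x),\qquad\text{where }\ \hat x=\frac{1-\mathrm i/\lambda}{1-\lambda^2},\quad|\zeta|^2=1-\lambda^2+\lambda^4<1.$$
With the weights $\alpha_k,\beta_k,\gamma_k$ of [18], the iterates of that paper therefore satisfy
$$p_{k+1}-\hat x=\alpha_k(u-\hat x)+\big(\beta_k+\gamma_k|\zeta|^2\big)(p_k-\hat x).$$
Since $\alpha_k\to0$ and $\liminf_k\gamma_k>0$, they converge to $\hat x$. This point is at distance more than $1/\lambda$ from both solution sets, although these sets are at distance 1 from each other.

Now apply Theorem 3.1 with $C_0=S$, $C_1=EP(L)$, $C_2=F(T)$, $\omega_1=\omega_2=\frac12$, $\lambda_k=\lambda$ and $\sigma_2=s$. Part (i)(c) gives $p_k\to\frac12$, $y_{k1}\to0$ and $y_{k2}\to1$ for every $\lambda\in(0,1)$.

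## 6. Conclusion

For individually solvable problems satisfying the usual assumptions, a common solution is not needed for strong convergence in a complete CAT(κ) space with $\kappa<0$. One extragradient method converges to the nearest least-squares solution whenever such a solution exists, and it retains the known conclusion for consistent problems in all Hadamard spaces. In symmetric spaces of noncompact type and higher rank, no deterministic method based on evaluations of the mappings converges to a least-squares solution in all such cases. We have not obtained rates of convergence. We also leave open which spaces outside the scope of Theorems 3.1 and 3.4, such as the Euclidean plane, admit such a method.
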